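\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{The Optimal Dimension of Query-decision Regression for Shortest Path and Minimum Steiner Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal Dimension of Query-decision Regression}
\institute{}
\maketitle

\begin{abstract}
How many random graphs must be drawn before some linear combination of them gives near-optimal shortest paths and Steiner trees for an unknown stochastic graph? Tong, Zhao and Samizadeh gave a bound that is exponential in the divergence between the true and the sampling distribution. We show that, for the kind of sampler they use, the dependence is only linear. With $m$ independent exponential edges whose means are correct up to a constant factor, Kullback--Leibler divergence $D$ and accuracy $\eps$, the worst-case answer at constant confidence is $\Theta(s\ln(1+m/s))$, where $s=(1+D)/\eps^2$. For log-concave samplers the dependence on $D$ is quadratic. Both results need negative coefficients. For arbitrary samplers, we improve their bound under weaker hypotheses and determine the optimal joint dependence on divergence, problem size, accuracy and confidence.
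\end{abstract}

\section{Introduction}
A decision maker who does not know the objective function can replace it by a score function chosen from a hypothesis space. This can succeed only if the space contains a score whose minimizers are good decisions. A larger space is more likely to contain one, but it is also more costly to train. It is therefore natural to ask for the smallest dimension that suffices.

\textbf{Realizable Hypothesis Spaces.} In query-decision regression with task shifts, Tong, Zhao and Samizadeh \cite{tzs} draw $K$ weighted graphs from a sampler $Q$ and score a decision by a linear combination of its $K$ costs. Their main result \cite[Theorem 2]{tzs} says that, with probability $1-\delta$, some combination loses only a factor $\frac{1-\eps}{1+\eps}$ once $K$ is of order
\begin{equation}\label{eq:old}
e^{D_\infty}\,\eps^{-2}\ln(|\X||\Y|)\,\ln(1/\delta).
\end{equation}
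Here $\X$ and $\Y$ are the query and decision spaces, and $D_\infty$ is the R\'enyi divergence of order $\infty$ of the true distribution $P$ from $Q$. Earlier bounds for maximization problems \cite{usco,social} have order $e^{2D_\infty}\eps^{-2}\ln(|\Y|/\delta)$. They cover only most queries and thereby avoid $|\X|$, a refinement that we do not pursue. All these proofs use importance sampling weights, for which an exponential cost in the divergence is typically unavoidable \cite{cd}. The cost is severe when the edges are independent, as in the experiments of \cite{tzs}, because the divergence is then a sum over the edges.

\textbf{Contribution.} We optimize over the coefficients and obtain the worst-case dimension up to constant factors (Table \ref{tab}). For exponential and log-concave samplers, $e^{D_\infty}$ is replaced by a linear and a quadratic function of the Kullback--Leibler divergence $D\le D_\infty$. For arbitrary samplers and objectives, we improve Eq.~(\ref{eq:old}) and extend it to unbounded costs and likelihood ratios. The lower bounds hold for shortest path and Steiner tree instances. As in \cite[Theorem 2]{tzs}, the results concern the existence of good coefficients and not the output of a training method. The proofs are in the appendix.

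\begin{table}[t]
\caption{\textbf{Optimal order of $K$ on graphs with $m$ edges.} The scale parameters $B$, $r$ and $\sigma$, defined below, are treated as constants. The first two rows are for constant confidence.}\label{tab}
\centering\small
\begin{tabular}{@{}l@{\quad}l@{\quad}l@{}}
\toprule
Sampler & Dimension & Theorems\\
\midrule
Exponential edges & $s\ln(1+m/s)$, \ $s=(1+D)/\eps^2$ & \ref{thm:regular}, \ref{thm:lowreg}\\
Log-concave & $s\ln(1+m/s)$, \ $s=(1+D)^2/\eps^2$ & \ref{thm:regular}, \ref{thm:lowreg}\\
Arbitrary, $m\eps^2\ge1$ & $e^{D_\infty}\big(\eps^{-2}\ln(em\eps^2)+\eps^{-1}\ln(1/\delta)\big)$ & \ref{thm:general}, \ref{thm:lowgen}\\
Arbitrary, $m\eps^2\le1$ & $e^{D_\infty}\eps^{-1}\big(\sqrt m+\ln(1/\delta)\big)$ & \ref{thm:general}, \ref{thm:lowgen}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
Let $\G$ be a measurable family of positive edge weightings of a graph with $m$ edges. Let $P\ll Q$ be distributions on $\G$, and put $\rho=dP/dQ$. We write $D=\KL(P\|Q)$, $D_p=\frac1{p-1}\ln\E_Q\rho^p$ and $D_\infty=\ln\norm{\rho}_\infty$. Norms of functions are taken under $Q$. Inequalities between vectors are coordinatewise. Throughout, $\eps,\delta\in(0,1)$, and $c,C$ are positive constants that depend only on their subscripts.

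\begin{definition}[\textbf{Task and Components}]
A task has finite spaces $\X$ and $\Y$, a query distribution on $\X$, nonempty feasible sets $\Y_x\subseteq\Y$, and costs $f(x,y,g)\ge0$. Its objective is $F(x,y)=\E_Pf(x,y,g)\in(0,\infty)$ for $y\in\Y_x$. Functions $\phi_1,\dots,\phi_N\ge0$ on $\G$ with $\E_P\phi_j=1$ are \emph{components} of the task if
\[
f(x,y,g)=\sum_{j=1}^Nc_j(x,y)\,\phi_j(g)\qquad\text{for some } c_j(x,y)\ge0 .
\]
We write $\phi=(\phi_1,\dots,\phi_N)$ and $B=\max_j\norm{\phi_j}_\infty\in[1,\infty]$.
\end{definition}

\begin{example}
Every task has the $N\le|\X||\Y|$ components $f(x,y,\cdot)/F(x,y)$. The shortest path and minimum Steiner tree tasks share the $N=m$ \emph{edge components} $\phi_e(g)=g(e)/\E_Pg(e)$, although $|\Y|$ can be exponential in $m$. The feasible decisions are simple paths and trees whose leaves are terminals.
\end{example}

A \emph{sample} consists of independent graphs $g_1,\dots,g_K\sim Q$. A vector $w\in\R^K$ defines the score $h_w(x,y)=\sum_iw_if(x,y,g_i)$. For $\beta\ge1$, an inference rule $\hat y$ is $\beta$-approximate if $h_w(x,\hat y(x))\le\beta\min_{y\in\Y_x}h_w(x,y)$ for all $x$. With $y_x^*$ a minimizer of $F(x,\cdot)$, its quality is
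\[
\mathcal L(\hat y)=\E_x\big[F(x,y^*_x)/F(x,\hat y(x))\big].
\]

\begin{definition}[\textbf{Realizable and Accurate Samples}]
A sample is \emph{$\eps$-realizable} if there is a $w$ with $h_w\ge0$ such that, for each $\beta\ge1$, every $\beta$-approximate rule has $\mathcal L(\hat y)\ge\frac1\beta\cdot\frac{1-\eps}{1+\eps}$. It is \emph{$\eps$-accurate} if there is a $w$ with $\norm{\sum_iw_i\phi(g_i)-\one}_\infty\le\eps$.
\end{definition}

Eq.~(\ref{eq:old}) is a bound for realizability. The factor printed as $\beta$ in \cite[Theorem 2]{tzs} is $1/\beta$ in its proof. That proof also needs bounded costs, and its constant depends on their range. We therefore regard $B$ as a constant in comparisons with Eq.~(\ref{eq:old}).

\begin{remark}[\textbf{Task Shifts}]
Accuracy gives $(1-\eps)F\le h_w\le(1+\eps)F$, so it implies realizability, query by query. With edge components, one vector $w$ serves the path task and the tree task together. The combined edge weights $\sum_iw_ig_i(e)$ are positive even if some $w_i$ are negative, so the usual inference algorithms apply.
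\end{remark}

\section{A Warm-up Bound: Restricted Divergence}
Importance sampling reproduces the mean of every function on $\G$, whereas we need only the means of the components. For square-integrable components, this suggests the quantity
\[
\kappa=\sup\big\{(\E_PZ)^2:\ Z\in\mathrm{span}(\phi_1,\dots,\phi_N),\ \norm Z_2\le1\big\}.
\]
The Cauchy--Schwarz inequality gives $\kappa\le e^{D_2}\le e^{D_\infty}$. Up to an additive one, $\kappa$ is the restricted $\chi^2$-divergence of off-policy evaluation \cite{duan}. The next bound adapts an argument known in covariate balancing \cite{aiw}.

\begin{theorem}\label{thm:warm}
If $K\ge14\,\kappa B^2\eps^{-2}\ln(2N/\delta)$, then the sample is $\eps$-accurate with probability at least $1-\delta$.
\end{theorem}

When the sampler has independent edges, the contributions of the edges to $\kappa$ add up, while their contributions to $e^{D_\infty}$ can multiply. Let $P_e$ and $Q_e$ denote the edge marginals. No independence is assumed under $P$.

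\begin{proposition}\label{prop}
Use edge components, and let the edge weights be independent with finite variances under $Q$. Then $\kappa\le1+\sum_e\chi^2(P_e\|Q_e)$. Moreover, for $r\ge1$ we have $\kappa\le1+2rD$ in each of the following cases: \textbf{a)} $dP_e/dQ_e\le r$ for all $e$; \textbf{b)} every $Q_e$ is exponential and $\E_Pg(e)\le r\,\E_Qg(e)$.
\end{proposition}

\section{A Geometric Perspective: Optimal Dimensions}
Theorem \ref{thm:warm} does not cover unbounded edge weights, and it chooses each $w_i$ by looking at $g_i$ alone. We now choose the coefficients jointly. A sample is accurate exactly when the span of the vectors $\phi(g_i)$ meets a small cube around $\one$, so it suffices to rule out a separating hyperplane. The cost of doing so is measured by
\[
d_N(s)=s\ln(1+N/s).
\]
This function is increasing and concave, and $\min\{s,N\}\ln2\le d_N(s)\le N$.

\subsection{Regular Samplers}
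We call $Q$ \emph{$A$-regular} if the components are square-integrable and $\E_Qe^{|Z|/A}\le2$ for each $Z$ in their span with $\norm Z_2\le1$. By Borell's lemma \cite{borell}, every log-concave distribution of the edge weights is $A$-regular for the edge components, with $A$ an absolute constant. The edges may be dependent. Put $\sigma=\max_j\norm{\phi_j}_2\le B$.

\begin{theorem}\label{thm:regular}
Let $Q$ be $A$-regular, and let $s=\kappa\sigma^2/\eps^2$. Then $\kappa\le A^2(1+D)^2$, and the sample is $\eps$-accurate with probability at least $1-\delta$ whenever
\[
K\ge C_A\big(s\ln(1+N/s)+\ln(1/\delta)\big).
\]
\end{theorem}

The experiments of \cite{tzs} sample each edge from an exponential distribution. If the means are within a factor $r$ of the true ones, then $\sigma^2\le2r^2$, and Proposition \ref{prop} gives the following bound.

\begin{corollary}\label{cor}
Let $Q$ have independent exponential edges with $1/r\le\E_Pg(e)/\E_Qg(e)\le r$. The sample is $\eps$-accurate for the edge components with probability at least $1-\delta$ whenever
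\[
K\ge C_r\Big(\frac{1+D}{\eps^2}\ln\Big(1+\frac{m\eps^2}{1+D}\Big)+\ln\frac1\delta\Big).
\]
\end{corollary}

If $Q$ has a density, then $m$ graphs span $\R^m$ almost surely. At constant confidence, Corollary \ref{cor} improves on this trivial bound as soon as $1+D\ll m\eps^2$, whereas Eq.~(\ref{eq:old}) can do so only when $D_\infty\le\ln m+O(1)$. The proof of Theorem \ref{thm:regular} reduces accuracy to a statement about random kernels, of the type behind the Garnaev--Gluskin width estimate \cite{gg}. That statement is then proved by the small-ball method \cite{lm} and Maurey's sampling argument \cite{pisier}.

\subsection{Arbitrary Samplers}
We return to the full generality of Eq.~(\ref{eq:old}). For $p\in(2,\infty]$, let $q=p/(p-1)\in[1,2)$, and define
\[
\Lambda_p=\max_j\norm{\rho\phi_j}_p^q,\qquad
\Psi_p(N,\eps)=\begin{cases}N^{1-q/2}\,\eps^{-q}&\text{if }N\eps^2\le1,\\ \eps^{-2}\ln(eN\eps^2)&\text{if }N\eps^2>1.\end{cases}
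\]
Note that $1\le\Lambda_p\le B^qe^{D_p}$, and that $\Lambda_p$ can be finite when $B$ and $D_\infty$ are not.

\begin{theorem}\label{thm:general}
Let $p\in(2,\infty]$. With probability at least $1-\delta$, the sample is $\eps$-realizable with some $w\ge0$ whenever
\[
K\ge C_p\,\Lambda_p\big(\Psi_p(N,\eps)+\eps^{-q}\ln(1/\delta)\big).
\]
With $B^2e^{D_p}$ in place of $\Lambda_p$, the same holds for $\eps$-accuracy.
\end{theorem}

For $p=\infty$ and $N=|\X||\Y|$, this strengthens Eq.~(\ref{eq:old}) in three ways. The confidence term is additive and costs only $1/\eps$. The factor $\ln N$ becomes $\ln(eN\eps^2)$. Finally, for $\eps\le N^{-1/2}$ the whole bound is linear in $1/\eps$.

The proof proceeds in rounds, in the manner of Spencer's partial coloring \cite{spencer}. Each round uses fresh graphs to cover a fixed fraction of the mean that is still uncovered. A separating hyperplane is excluded by sparsifying its normal vector. Feige's inequality \cite{feige} lets us do this with no bound on the sampled costs.

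\begin{remark}[\textbf{Random Convex Hulls}]
The function $\Psi_\infty$ is the approximate Carath\'eodory rate that discrepancy theory gives when the points can be chosen freely \cite{spencer,rr}. For independent vectors of bounded norm, Hayakawa \cite{hayakawa} approximates the mean within $O(N/K)$ by averaging over blocks, a device that we also use. Bullins et al.\ \cite{bullins} study the same distance for bounded vectors in $\ell_p$ geometries. Neumayer et al.\ \cite{nsu} match $N$ means exactly with $O(N\ln N)$ points drawn from an adapted density. Theorem \ref{thm:general} takes the sampler as given and, for realizability, assumes only a moment of each coordinate.
\end{remark}

\section{Lower Bounds}
In this section, we show that the bounds above are optimal in the worst case, even for the weaker goal of realizability.

\subsection{Hard Instances}
Each instance consists of internally disjoint paths between two nodes, and this pair of nodes is the only query. It is thus both a shortest path instance and a Steiner tree instance. One path is optimal, and the others are called \emph{decoys}. We use edge components and exact inference, with ties resolved in favor of a decoy. Some such convention is needed because $w=0$ ties all paths.

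A sample \emph{fails} if this rule has $\mathcal L<\frac{1-\eps}{1+\eps}$ for every $w\in\R^K$. A failing sample is not $\eps$-realizable. In the next two theorems, $m\ge1024$ and $\eps\le1/20$.

\begin{theorem}\label{thm:lowreg}
Let $D_0\ge1$. In each of the following cases there is an instance with at most $m$ edges, independent under $Q$, and with $\sigma\le3$, on which the sample fails with probability at least $1/4$ whenever $K\le c\,s\ln(1+m/s)$.
\begin{itemize}
\item[\textbf{a)}] The edges are exponential with means within a factor $2$ of the true ones, $D\le D_0$, and $s=D_0/\eps^2$.
\item[\textbf{b)}] The sampler is log-concave, $D_\infty\le D_0$, and $s=D_0^2/\eps^2$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lowgen}
Let $p\in[2,\infty]$, $R\ge2$ and $\delta<1/4$. For $p=2$, set $q=2$ and $\Psi_2(m,\eps)=\eps^{-2}\ln m$. There is an instance with at most $m$ edges, finite $\G$, $B\le3/2$ and $e^{D_p}\le R$, on which the sample fails with probability greater than $\delta$ whenever
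\[
K\le cR\big(\Psi_p(m,\eps)+\eps^{-q}\ln(1/\delta)\big).
\]
\end{theorem}

\begin{proposition}\label{prop:sign}
For each integer $n\ge2$, there is an instance as in Corollary \ref{cor} with $2n$ edges, $r=4$ and $D_\infty=n\ln4$ on which, with probability at least $1-K(8/9)^n$, every $w\ge0$ gives $\mathcal L=1/2$.
\end{proposition}

\subsection{Analysis}
\textbf{O1: The sampler determines the cost of divergence.} The worst-case dependence is linear for exponential edges, quadratic for log-concave samplers, and exponential in general.

\textbf{O2: The general bounds are tight for bounded costs.} Theorem \ref{thm:lowgen} matches Theorem \ref{thm:general} for every $p>2$. For $p=2$ it matches Theorem \ref{thm:warm}, so the full factor $\ln m$ is needed under a second moment alone. The instances have $|\X||\Y|=\Theta(m)$, so the bounds are also tight in terms of $|\X||\Y|$.

\textbf{O3: Negative coefficients can save an exponential factor.} On the instance of Proposition \ref{prop:sign}, $2n$ graphs suffice with signed coefficients, while nonnegative coefficients need $e^{\Omega(n)}$. The hypothesis space of \cite{tzs} allows both signs, but the cutting plane routine in its appendix imposes $w\ge0$. Requiring only that the combined edge weights be nonnegative keeps inference tractable and retains the vectors provided by Corollary \ref{cor}.

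\section{Future Directions}
Our coefficients depend on $P$. It remains open when solutions of the source task contain enough information to find equally good coefficients for the target task. It would also be useful to determine the optimal dimension for a given graph, since our lower bounds use many parallel paths.

\newpage
\appendix
\section*{Technical Appendix}
\section{Proofs}
We use the Bernstein, symmetrization, contraction and bounded differences inequalities, and the variational inequality $\E_PZ\le\KL(P\|Q)+\ln\E_Qe^Z$; see \cite{blm}. We also use four known facts.
\begin{itemize}
\item[\textbf{F1}] \cite{feige} If $T$ is a sum of independent nonnegative variables, each of mean at most $1$, then $\Pr[T<\E T+1]\ge1/13$.
\item[\textbf{F2}] \cite{vc} Take $n\ge C_\eta(d+\ln(1/\delta))$ iid points in $\R^d$. With probability at least $1-\delta$, the empirical frequency of every closed halfspace is within $\eta$ of its probability.
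\item[\textbf{F3}] \cite[Theorem 14]{hlo} Suppose that every closed halfspace containing $z\in\R^d$ has $\mu$-measure at least $\alpha$. Then the convex hull of $n\ge3d/\alpha$ iid points from $\mu$ contains $z$ with probability at least $1/2$.
\item[\textbf{F4}] (Gr\"unbaum's inequality; see \cite{lv}) Under a log-concave distribution, every closed halfspace containing the mean has probability at least $1/e$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:warm}}
The functional $Z\mapsto\E_PZ$ has norm $\sqrt\kappa$ on the span of the components in $L_2(Q)$. Hence there is a function $\rho^*$ with $\E_Q(\rho^*)^2=\kappa$ and $\E_Q[\rho^*\phi_j]=1$ for all $j$. Let $\bar\rho$ equal $\rho^*$ where $|\rho^*|\le T:=2\kappa B/\eps$, and zero elsewhere. Then $|\E_Q[\bar\rho\phi_j]-1|\le B\kappa/T=\eps/2$.

Take $w_i=\bar\rho(g_i)/K$. The variable $\bar\rho\phi_j$ has variance at most $\kappa B^2$ and differs from its mean by at most $4\kappa B^2/\eps$. By Bernstein's inequality, $\sum_iw_i\phi_j(g_i)$ differs from its mean by more than $\eps/2$ with probability at most $2\exp(-3K\eps^2/(40\kappa B^2))\le\delta/N$. A union bound over $j$ completes the proof. \qed

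\subsection{Proof of Proposition \ref{prop}}
Let $v_e$ be the standard deviation of $g(e)$ under $Q$, and write $\E_Pg(e)-\E_Qg(e)=t_ev_e$. If $v_e=0$, the two means agree, and we set $t_e=0$. For $Z=\sum_e\theta_eg(e)$,
\[
\E_PZ=\E_QZ+\sum_e\theta_ev_et_e,\qquad \E_QZ^2=(\E_QZ)^2+\sum_e\theta_e^2v_e^2 .
\]
The Cauchy--Schwarz inequality gives both $\kappa\le1+\sum_et_e^2$ and $t_e^2\le\chi^2(P_e\|Q_e)$. Since $Q$ is a product, $\sum_e\KL(P_e\|Q_e)\le D$. It remains to show that $t_e^2\le2r\,\KL(P_e\|Q_e)$.

In case a), apply $u\ln u-u+1\ge(u-1)^2/(2r)$, valid on $[0,r]$, to $u=dP_e/dQ_e$ and integrate. In case b), let $u=\E_Pg(e)/\E_Qg(e)$, so that $t_e=u-1$. The variational inequality for the function $(1-1/u)g(e)/\E_Qg(e)$ gives
\[
\KL(P_e\|Q_e)\ge u-1-\ln u=\int_1^u\frac{v-1}{v}\,dv\ge\frac{(u-1)^2}{2r},
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:regular}}
If $Z$ is in the span of the components and $\norm Z_2\le1$, the variational inequality gives $\E_P|Z|\le A(D+\ln2)$. This proves the bound on $\kappa$. Also $1=(\E_P\phi_j)^2\le\kappa\sigma^2$, so $s\ge1$.

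By duality between $\ell_1$ and $\ell_\infty$,
\[
\min_w\Big\|\sum_iw_i\phi(g_i)-\one\Big\|_\infty=\max\big\{\theta\cdot\one:\ \norm\theta_1\le1,\ \theta\cdot\phi(g_i)=0\ \text{for all }i\big\}.
\]
Suppose that this value exceeds $\eps$, and let $Z=\theta\cdot\phi$ for a maximizer $\theta$. Then $\E_PZ>\eps$, so $\norm Z_2>\eps/\sqrt\kappa$. Thus $Z/\norm Z_2$ vanishes on the sample and belongs to
\[
\mathcal T=\{\theta\cdot\phi:\ \norm{\theta\cdot\phi}_2=1,\ \norm\theta_1\le\sqrt\kappa/\eps\}.
\]
The theorem therefore reduces to the next lemma.

\begin{lemma}
If $K\ge C_A(d_N(s)+\ln(1/\delta))$, then with probability at least $1-\delta$ no member of $\mathcal T$ vanishes on the whole sample.
\end{lemma}

\begin{proof}
Let $\ell(Z)=\frac1K\sum_i\xi_iZ(g_i)$, where the $\xi_i$ are independent uniform signs. Almost surely, all members of the span with norm zero vanish on the sample, so $\ell$ is a linear functional on the span in $L_2(Q)$. Put $H=d_N(s)\ge\ln2$. We first show that
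\begin{equation}\label{eq:rad}
\mathcal R:=\E\sup_{Z\in\mathcal T}|\ell(Z)|\le C_A\big(\sqrt{H/K}+H/K\big).
\end{equation}
Expanding in an orthonormal basis gives $\mathcal R\le\sqrt{N/K}$, which settles the case $s\ge N$.

Let $s<N$ and $k=\lceil s\rceil$. Each $Z\in\mathcal T$ is a convex combination of the $2N$ functions $\pm\sqrt\kappa\,\phi_j/\eps$, whose norms are at most $\sqrt s$. Let $Z'$ be the average of $k$ independent draws from this combination. Its mean is $Z$, and $\E\norm{Z'}_2^2\le1+s/k\le2$. Let $\mathcal N$ be the set of all nonzero averages of $k$ such functions, rescaled to norm one. Then $|\mathcal N|\le\binom{2N+k-1}{k}\le e^{CH}$, and averaging over $Z'$ gives
\[
|\ell(Z)|\le\E_{Z'}|\ell(Z')|\le\sqrt2\max_{V\in\mathcal N}|\ell(V)| .
\]
For each $V\in\mathcal N$ and $u>0$, regularity and Bernstein's inequality give $|\ell(V)|\le C_A(\sqrt{u/K}+u/K)$ with probability at least $1-2e^{-u}$. A union bound and integration over $u$ prove Eq.~(\ref{eq:rad}).

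Regularity also gives $\E_QZ^4\le48A^4$ for $Z\in\mathcal T$. By the Paley--Zygmund inequality, $Q(|Z|\ge1/2)\ge\frac{9}{16\cdot48A^4}$, so $\E_Q\min\{|Z|,1\}\ge1/(200A^4)$. The map $u\mapsto\min\{|u|,1\}$ is $1$-Lipschitz, takes values in $[0,1]$ and vanishes at zero. By symmetrization, contraction and bounded differences, with probability at least $1-\delta$ every $Z\in\mathcal T$ satisfies
\[
\frac1K\sum_i\min\{|Z(g_i)|,1\}\ge\frac1{200A^4}-4\mathcal R-\sqrt{\frac{\ln(1/\delta)}{2K}} .
\]
The right side is positive when the constant in the lemma is large enough. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
Both claims follow from a one-sided covering lemma. Expectations over graphs are under $Q$ in this subsection.

\begin{lemma}\label{lem:cover}
Let $p\in(2,\infty]$ and $\Lambda\ge1$. Let $X:\G\to[0,\infty)^N$ satisfy $\E X_j\le1$ and $\norm{X_j}_p^q\le\Lambda$ for all $j$, and let $U\ge0$ be integrable. If $K\ge C_p\Lambda(\Psi_p(N,\eps)+\eps^{-q}\ln(1/\delta))$, then with probability at least $1-\delta$ there are $\lambda_i\ge0$ with
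\[
\sum_i\lambda_iX(g_i)\ge\E X-\eps\one,\qquad\sum_i\lambda_iU(g_i)\le\E U .
\]
\end{lemma}

For realizability, apply the lemma to $X=\rho\phi$ and $U(g)=\rho(g)\,\E_x[f(x,y_x^*,g)/F(x,y_x^*)]$, and put $w_i=\lambda_i\rho(g_i)$. Since $\E X=\one$ and $\E U=1$, we obtain
\[
h_w\ge(1-\eps)F,\qquad\E_x[h_w(x,y_x^*)/F(x,y_x^*)]\le1 .
\]
A $\beta$-approximate rule thus satisfies $(1-\eps)F(x,\hat y(x))\le\beta h_w(x,y_x^*)$. Hence $\E_x[F(x,\hat y(x))/F(x,y_x^*)]\le\beta/(1-\eps)$, and Jensen's inequality gives $\mathcal L(\hat y)\ge(1-\eps)/\beta$.

For accuracy, apply the lemma to the $2N$ coordinates $\rho\phi_j/B$ and $\rho(1-\phi_j/B)$, with $U=\rho$, $\Lambda=e^{D_p}$ and error $\eps/B$. Put $w_i=\lambda_i\rho(g_i)$ and $v_j=\sum_iw_i\phi_j(g_i)$. Then
\[
v_j\ge1-\eps,\qquad B\sum_iw_i-v_j\ge B-1-\eps,\qquad\sum_iw_i\le1,
\]
so $|v_j-1|\le\eps$. The quantity $\eps^2\Psi_p(N,\eps)$ is an increasing function of $N\eps^2$ that at most doubles when its argument doubles. Thus $\Psi_p(2N,\eps/B)\le2B^2\Psi_p(N,\eps)$, which gives the stated sample size.

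It remains to prove Lemma \ref{lem:cover}. Fix $\eta=1/200$. The next lemma describes one round.

\begin{lemma}\label{lem:round}
Let $(S,W)$ be a random vector in $[0,\infty)^N\times[0,\infty)$. Suppose that every coordinate of $S$ has mean at most $1$ and variance at most $\eta^2$, and that $\E W<\infty$. Let $k\ge1$ be an integer, and take $n\ge C(d_N(k)+\ln(1/\delta))$ iid copies $(S_i,W_i)$. With probability at least $1-\delta$, there are $\lambda_i\ge0$ and a $[0,1]$-valued function $\psi$ of $(S,W)$ with $\E\psi=\eta$ such that
\[
\sum_i\lambda_iS_i\ge\E[\psi S]-k^{-1/2}\one,\qquad\sum_i\lambda_iW_i\le\E[\psi W].
\]
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for a given sample. Consider the vectors $\sum_i\lambda_i(S_i,W_i)-\E[\psi\cdot(S,W)]$, where $\lambda\ge0$, $\sum_i\lambda_i=\eta$, and $\psi$ is as in the statement. They form a convex set, which is compact because the functions $\psi$ form a weak-$*$ compact set. This set is disjoint from the closed orthant $\{(u,v):u\ge-k^{-1/2}\one,\ v\le0\}$. Strict separation gives $\theta\ge0$ and $t\ge0$, not both zero, such that
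\[
\eta z+k^{-1/2}\norm\theta_1<\E[\psi Z]\quad\text{for all }\psi,
\]
where $Z=\theta\cdot S-tW$ and $z=\max_i(\theta\cdot S_i-tW_i)$. It follows that
\begin{equation}\label{eq:sep}
\Pr\big[Z\le z+200\norm\theta_1/\sqrt k\,\big]<\eta,
\end{equation}
since otherwise we could take $\psi$ to be a multiple of the indicator of this event. We show that Eq.~(\ref{eq:sep}) is impossible on an event of probability at least $1-\delta$.

If $k\ge N$, then $d_N(k)\ge N\ln2$, and we take the event of F2 in $\R^{N+1}$. The halfspace $\{Z\le z\}$ has frequency $1$ and probability less than $\eta$, a contradiction.

Let $k<N$. For a multiset $\tau$ of $k$ coordinates, let $S^\tau$ be the average of these coordinates of $S$. There are $\binom{N+k-1}{k}\le e^{3d_N(k)}$ such multisets. By a union bound, with probability at least $1-\delta$ the conclusion of F2 holds for all the planar vectors $(S^\tau,W)$ at once. We work on this event. If $\theta=0$, then $\{Z\le z\}$ is a halfplane, and we get the same contradiction as before. So we may rescale to have $\norm\theta_1=1$.

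The variable $\theta\cdot S$ has mean at most $1$ and standard deviation at most $\eta$, so $\Pr[\theta\cdot S>2]\le\eta^2$. With Eq.~(\ref{eq:sep}), this gives $\Pr[z+tW\le2]\ge1-2\eta$. This event is a halfplane or the whole plane. Hence at least half of the indices $i$ satisfy $\theta\cdot S_i\le z+tW_i\le2$.

Now draw the $k$ elements of $\tau$ independently from the distribution $\theta$. For each of these indices $i$, apply F1 to the selected coordinates of $S_i/2$. It shows that $S_i^\tau\le\theta\cdot S_i+2/k$ with probability at least $1/13$. The halfplane $H_\tau=\{S^\tau-tW\le z+2/k\}$ therefore has expected frequency at least $1/26$, and so
\[
\E_\tau\Pr[H_\tau]\ge1/26-\eta>2\eta .
\]
On the other hand, the coordinates of $S$ have second moments at most $2$, so $\E_\tau\E(S^\tau-\theta\cdot S)^2\le2/k$. On $H_\tau$, either the event in Eq.~(\ref{eq:sep}) occurs or $\theta\cdot S-S^\tau>198/\sqrt k$. Thus $\E_\tau\Pr[H_\tau]\le\eta+2/198^2<2\eta$, a contradiction. \qed
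\end{proof}

\begin{proof}[of Lemma \ref{lem:cover}]
\textbf{Rounds.} Put $a_l=(1-\eta/2)^l$, and let $J$ be the first index with $a_J\le\eps$. Starting from $\pi_0=1$, we construct functions $\pi_l:\G\to[0,1]$ with $\E[\pi_lX]\le a_l\one$. The vector $\E[\pi_lX]$ is the part of the mean that is uncovered before round $l$.

In round $l<J$, H\"older's inequality gives
\[
\E(\pi_lX_j)^2\le(\E[\pi_lX_j])^{2-q}\,\norm{\pi_lX_j}_p^q\le a_l^{2-q}\Lambda .
\]
Form blocks of $b_l=\lceil\Lambda a_l^{-q}/\eta^2\rceil$ fresh graphs, and associate with each block the vector
\[
(S,W)=\frac1{a_lb_l}\sum_{g\text{ in the block}}\pi_l(g)\,(X(g),U(g)).
\]
It satisfies the hypotheses of Lemma \ref{lem:round}. Apply that lemma with failure probability $\delta_l=2^{l-J}\delta$ and an integer $k_l$ chosen below.

Let $\bar\psi(g)$ be the conditional mean of $\psi$ given that the first graph of the block is $g$, and put $\pi_{l+1}=(1-\bar\psi)\pi_l$. By symmetry within a block,
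\[
a_l\,\E[\psi\cdot(S,W)]=\E[(\pi_l-\pi_{l+1})(X,U)].
\]
The standard deviation of $\psi$ is at most $1/2$, so its covariance with each coordinate of $S$ is at least $-\eta/2$. Therefore
\[
\E[\pi_{l+1}X]=a_l\,\E[(1-\psi)S]\le a_l(1-\eta+\eta/2)\one=a_{l+1}\one .
\]

Give each graph $g$ in block $i$ the coefficient $\lambda_i\pi_l(g)/b_l$. The round then contributes at least $\E[(\pi_l-\pi_{l+1})X]-a_lk_l^{-1/2}\one$ to the weighted sum of $X$, and at most $\E[(\pi_l-\pi_{l+1})U]$ to that of $U$. Summing over the rounds yields the two inequalities of Lemma \ref{lem:cover}, with $\eps$ replaced by
\begin{equation}\label{eq:err}
a_J+\sum_{l<J}a_lk_l^{-1/2}.
\end{equation}
The failure probability is at most $\sum_{l<J}\delta_l\le\delta$. No measurable choice of $\psi$ is needed here: the final conclusion is a measurable event of the sample, and its probability is bounded by Fubini's theorem, one round at a time.

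\textbf{Choice of $k_l$.} Put $a_*=\min\{1,\eps\sqrt N\}$, $k_*=(a_*/\eps)^2\le N$, $u_l=a_l/a_*$ and $\zeta=(2-q)/4>0$. Take
\[
\eps_l=\eps\min\{u_l,1/u_l\}^\zeta,\qquad k_l=\lceil(a_l/\eps_l)^2\rceil .
\]
The $u_l$ form a geometric sequence, so Eq.~(\ref{eq:err}) is at most $\eps+\sum_l\eps_l\le C_p\eps$. The number of graphs used is at most
\[
C\Lambda\sum_{l<J}a_l^{-q}\big(d_N(k_l)+\ln(1/\delta)+J-l\big).
\]
Since $a_{J-1}>\eps$, the terms without $d_N$ sum to at most $C\eps^{-q}(1+\ln(1/\delta))$, and $\eps^{-q}\le\Psi_p(N,\eps)$.

Rounds with $u_l>1$ occur only if $k_*=N$. For them $d_N(k_l)\le N\le2d_N(k_*)$, so their terms $a_l^{-q}d_N(k_l)$ sum to at most $Ca_*^{-q}d_N(k_*)$. For $u_l\le1$ we have $(a_l/\eps_l)^2=k_*u_l^{2-2\zeta}\ge1$, and hence
\begin{align*}
a_l^{-q}d_N(k_l)&\le2a_l^{-q}k_*u_l^{2-2\zeta}\big(\ln(1+N/k_*)+2\ln(1/u_l)\big)\\
&\le Ca_*^{-q}d_N(k_*)\,u_l^{2\zeta}\big(1+\ln(1/u_l)\big).
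\end{align*}
These terms sum to at most $C_pa_*^{-q}d_N(k_*)$, and $a_*^{-q}d_N(k_*)\le\Psi_p(N,\eps)$ in both cases of the definition of $\Psi_p$. Finally, run the construction with $\eps/C_p$ in place of $\eps$. This multiplies the bound on $K$ by at most $C_p^2$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:lowreg}}
We use $a=\lfloor m/4\rfloor$ decoys with two edges each. Each path has a cost vector in $\R^K$, and its score is the inner product of that vector with $w$. If the cost vector of the optimal path lies in the convex hull of those of the decoys, then inference returns a decoy for every $w$. We show that this happens with probability at least $1/4$.

Put $\gamma=2\eps$ and $\ell=\lfloor\min\{s/8,m/500\}\rfloor\ge2$. All edges are independent. The decoy edges are exponential with mean $1/2$ under both $P$ and $Q$. The edges of the optimal path are specified below under $Q$, and under $P$ they are multiplied by $1-\gamma$. Let $z$ denote the cost of this path under $Q$.

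In case a), the path has $\ell$ exponential edges of mean $1/\ell$. Then $D=\ell(-\gamma-\ln(1-\gamma))\le\ell\gamma^2\le D_0$. Also $\E z=1$ and $\E\ln(1/z)\le\ln\E(1/z)=\ln\frac{\ell}{\ell-1}$.

In case b), the path is a single edge with the log-concave density $tz^{t-1}$ on $(0,1]$, where $t=\sqrt{\ell/2}\ge1$. Then $D_\infty=-t\ln(1-\gamma)\le2t\gamma\le D_0$. Also $\E z=t/(t+1)$ and $\E\ln(1/z)=1/t$.

In both cases $\sigma\le3$, choosing a decoy gives $\mathcal L\le1-2\eps<\frac{1-\eps}{1+\eps}$, and
\begin{equation}\label{eq:kl}
\E[z-1-\ln z]\le2/\ell .
\end{equation}

Condition on the cost vector $\mathbf z=(z_1,\dots,z_K)$ of the optimal path. Let $\mu$ be the law of a decoy's cost vector $(\xi_1,\dots,\xi_K)$, and let $\nu$ be the law of $(z_1\xi_1,\dots,z_K\xi_K)$. The $\xi_i$ are gamma variables with shape $2$ and mean $1$. So $\nu$ is log-concave with mean $\mathbf z$, and $\KL(\nu\|\mu)=2\sum_i(z_i-1-\ln z_i)$. By Eq.~(\ref{eq:kl}) and Markov's inequality, $\KL(\nu\|\mu)\le8K/\ell$ with probability at least $1/2$.

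On this event, let $H$ be a closed halfspace containing $\mathbf z$. By F4, $\nu(H)\ge1/e$. The data processing inequality gives $\nu(H)\ln(1/\mu(H))\le\KL(\nu\|\mu)+\ln2$, so $\mu(H)\ge\frac17e^{-22K/\ell}$. By F3, the convex hull of the decoy vectors contains $\mathbf z$ with conditional probability at least $1/2$ if $a\ge21Ke^{22K/\ell}$. Since $K/\ell\le e^{K/\ell}$, this holds whenever
\[
K\le\frac{\ell}{23}\ln\frac{a}{21\ell}.
\]
We have $a/(21\ell)\ge m/(105\ell)>4$ and $\ell=\Theta(\min\{s,m\})$. Thus the right side is at least $c\,s\ln(1+m/s)$. \qed

\subsection{Proof of Theorem \ref{thm:lowgen}}
We again use $a=\lfloor m/4\rfloor\ge256$ decoys with two edges each. Fix $\gamma\in[5\eps,1/2]$ with $a\gamma^2\ge64$, and put $\pi=5\eps/\gamma$ and $\pi'=2\pi^q/R\le\pi$. The optimal path is one edge of weight $2$. Decoy $j$ has cost $2+\xi_j$, shared equally by its edges. In the \emph{neutral} graph all $\xi_j$ are zero. In an \emph{informative} graph they are independent signs of mean $\gamma$. A graph is informative with probability $\pi$ under $P$ and $\pi'$ under $Q$, and is otherwise neutral.

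The likelihood ratio is $\pi/\pi'$ on informative graphs and at most $1$ on the neutral graph. For finite $p$ this gives $\E_Q\rho^p\le(R/2)^{p-1}+1\le R^{p-1}$, and for $p=\infty$ it gives $\rho\le R/2$. Hence $e^{D_p}\le R$. Each decoy has true cost $2+5\eps$. So $B\le3/2$, and choosing a decoy gives $\mathcal L=\frac2{2+5\eps}<\frac{1-\eps}{1+\eps}$.

\textbf{The term $\Psi_p$.} Let $k=\ln(a\gamma^2/16)/(3\gamma^2)$, and suppose that
\begin{equation}\label{eq:low}
K\le\frac k{2\pi'}=\frac R{12}\,(5\eps)^{-q}\,\gamma^{q-2}\ln\frac{a\gamma^2}{16}.
\end{equation}
By Markov's inequality, the number $n$ of informative graphs in the sample is at most $k$ with probability at least $1/2$. Condition on their positions. If $n=0$, all paths tie and the sample fails. Otherwise, the decoys have iid sign vectors in $\{\pm1\}^n$, with a law that we call $\mu$. The sample fails if the origin lies in their convex hull.

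Let $\nu$ be uniform on $\{\pm1\}^n$, and let $H$ be a closed halfspace containing the origin. By symmetry and the Cauchy--Schwarz inequality,
\[
\tfrac14\le\nu(H)^2\le\mu(H)\,\E_\mu(d\nu/d\mu)^2=\mu(H)(1-\gamma^2)^{-n}\le\mu(H)\,e^{2\gamma^2k}.
\]
Since $12ke^{2\gamma^2k}\le12\gamma^{-2}e^{3\gamma^2k}\le a$, F3 applies. So under Eq.~(\ref{eq:low}), the sample fails with probability at least $1/4>\delta$.

For $p>2$, take $\gamma=\max\{5\eps,8/\sqrt a\}$. If $\gamma=5\eps$, then $m\eps^2>1$, and the right side of Eq.~(\ref{eq:low}) is at least $cR\eps^{-2}\ln(em\eps^2)$. Otherwise $m\eps^2\le13$, and it is at least $cRm^{1-q/2}\eps^{-q}$. In both cases it is at least $cR\Psi_p(m,\eps)$. For $p=2$, the choice $\gamma=1/2$ gives $cR\eps^{-2}\ln m$.

\textbf{The confidence term.} Take $\gamma=1/2$, so that $\pi'=2(10\eps)^q/R\le1/2$. All sampled graphs are neutral with probability $(1-\pi')^K\ge e^{-2\pi'K}$. This exceeds $\delta$ when $K<R\ln(1/\delta)/(4(10\eps)^q)$. Choosing the instance that corresponds to the larger of the two terms proves the theorem. \qed

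\subsection{Proof of Proposition \ref{prop:sign}}
Take two paths with $n$ independent exponential edges each. The edges of the optimal path have mean $1/2$ under $P$ and mean $2$ under $Q$. Those of the decoy have mean $1$ under both. Then $D_\infty=n\ln4$, and choosing the decoy gives $\mathcal L=1/2$. Let $z$ and $z'$ be the costs of the optimal path and the decoy. By Markov's inequality,
\[
Q(z\le z')\le\E_Qe^{(z'-z)/4}=\Big(\frac43\cdot\frac23\Big)^n=\Big(\frac89\Big)^n .
\]
So with probability at least $1-K(8/9)^n$, the decoy is cheaper in every sampled graph. In that case, inference returns it for every $w\ge0$. \qed

\end{document}
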